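# Nearly Root-n Estimation of a Nonzero Gaussian Covariate Effect in Locally Stable Point Processes with Unknown Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a log-linear covariate effect from one spatial point pattern when the entire law of the baseline process is a nuisance parameter. The baseline must be locally stable, and the pattern must contain enough isolated points. Otherwise the trend and interaction are arbitrary, with no stationarity, smoothness, finite range or mixing. The covariate is a Gaussian Matérn field of known law, independent of the baseline, and its coefficient is bounded away from zero and infinity. On a window of volume $n$, we show that the minimax rate is $n^{-1/2}\exp\{\Theta((\log\log n)^2)\}$. Our estimator attains this rate and is asymptotically Normal, with a standard error that needs no model of the dependence. The lower bound holds even for short-range baselines close to a Poisson process, so uniform root-$n$ estimation is impossible.

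Keywords: Extrapolation, Gibbs point processes, minimax rate, semiparametric inference, thinning.

## 1 Introduction

A central task in point pattern analysis is to measure how a covariate affects events that may also attract or repel each other. For Poisson processes with a parametric intensity, maximum likelihood is efficient [Rathbun and Cressie, 1994], and the same estimator is asymptotically Normal under mixing [Waagepetersen and Guan, 2009]. For Gibbs processes, pseudo-likelihood is asymptotically Normal even at phase transitions, provided the interaction has a known parametric form [Jensen and Künsch, 1994, Coeurjolly and Lavancier, 2017]. Lin and Kang [2024] let the effect of nuisance covariates be nonparametric; see also Lin et al. [2025]. Outside the Poisson case, their inference relies on mixing and a parametric pair correlation function.

This paper asks what happens when the dependence is nonparametric as well. We suppose that the conditional intensity of an event at $u$, given the other events $\omega$, is

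$$\lambda(u,\omega)=\exp\{\theta y(u)\}\,\lambda_0(u,\omega).\tag{1}$$

Here $y$ is the target covariate and $\lambda_0$ is an unknown function of the location and the whole configuration. Model (1) contains:

- the log-linear Poisson model of Lin and Kang, where $\lambda_0=\exp\{\eta(z(u))\}$ for nuisance covariates $z$;
- Cox processes with a multiplicative latent field, after conditioning on that field;
- Gibbs processes with interactions of any order and range.

In the first two cases, $\theta$ is also the coefficient in the first-order intensity. In the third it generally is not.

One pattern cannot determine $\lambda_0$, and spatial averages need not converge. Nevertheless, suppose that $\lambda_0$ is bounded, that the pattern has enough isolated points, that $y$ is an independent Gaussian Matérn field of known law, and that $|\theta|$ is bounded away from zero and infinity. We construct asymptotically valid confidence intervals of length at most $n^{-1/2}\exp\{C(\log\log n)^2\}$. We also prove that this rate is optimal up to the constant $C$. The cost of not knowing the dependence is thus larger than every power of $\log n$ and smaller than every power of $n$.

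The estimator uses *virtual thinning*. By reweighting with the law of the covariate, we mimic an experiment in which the activity near an event is multiplied by a small factor $x$. The unknown interaction enters the result analytically in $x$, whereas a wrong value of $\theta$ produces a fractional power of $x$. Richardson extrapolation separates the two.

Several ingredients have precedents. Coeurjolly and Morsli [2013] used isolated points to estimate the activity of a stationary Gibbs process with unknown finite-range interaction. Reading an exponent from behavior near zero appears in mixed Weibull models for independent data [Honoré, 1990, Ishwaran, 1996], and is a form of identification at infinity [Chamberlain, 1986]. Assuming the covariate law known is the model-X approach of Candès et al. [2018]. Our central limit argument adapts the conditional centering of Comets and Janžura [1998], and our lower bound uses the link between approximation theory and mixtures [Lepski et al., 1999]. Related regression models have been studied with independent replicates [Chen, 2007] or a known interaction network [Daskalakis et al., 2019]. We know of no earlier rate for (1) from one pattern with an interaction of unknown form and range. Table 1 summarizes the results.

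| Baseline process | Rate for $\theta$ | Source |
|---|---|---|
| Poisson, nonparametric covariate trend | $n^{-1/2}$ | Lin and Kang [2024] |
| Unknown, locally stable | $n^{-1/2}\exp\{\Theta((\log\log n)^2)\}$, with Normal limit | Theorems 4.1–4.3 |
| Unknown, unrestricted | No uniformly consistent estimator | Proposition 2 |

Table 1: The cost of leaving the baseline unspecified. The second row requires Assumptions 1–3.

## 2 Point Processes with an Unknown Baseline

### 2.1 Setup

Let $A\subset\mathbb R^d$ be a cube of volume $n$, and write $L=\log\log n$. We observe a covariate $y$ and a point pattern $X$ on $A$. Let $\Pi$ be the law of the unit-rate Poisson process on $A$. For a law $P_0$ with density $f$ relative to $\Pi$, the conditional intensity is $\lambda_0(u,\omega)=f(\omega\cup u)/f(\omega)$. A point of $X$ is *isolated* if no other point lies within distance 1.

### 2.2 Review: Shifts of a Gaussian Field

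A Matérn field is a centered stationary Gaussian field with spectral density proportional to $(\kappa^2+|\xi|^2)^{-\nu-d/2}$, where $\kappa,\nu>0$. The exponential covariance has $\nu=1/2$. The precision operator $Q$ is a constant multiple of $(\kappa^2-\Delta)^{\nu+d/2}$.

Fix an integer $k>2\nu+2d+1$. For smooth $h$ supported in the unit ball,

$$|Qh(v)|\le C\|h\|_{C^k}e^{-c|v|}.\tag{2}$$

This follows by moving the contour in the Fourier inversion formula a distance $\kappa/2$ off the real axis. Put $I^\circ(h)=\int (Qh)y$ and $\|h\|_Q^2=\int hQh$. The Cameron–Martin formula [Bogachev, 1998] states that, for nonnegative measurable $F$,

$$\mathbb E\big[\exp\{I^\circ(h)-\|h\|_Q^2/2\}F(y)\big]=\mathbb E F(y+h).\tag{3}$$

### 2.3 The Semiparametric Model

Let $w=e^{\theta y}$. Given $y$, the pattern has law

$$P(d\omega\mid y)=\frac{\prod_{u\in\omega}w(u)}{Z[w]}P_0(d\omega),\qquad Z[w]=\int\prod_{u\in\omega}w(u)\,P_0(d\omega).\tag{4}$$

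This is model (1). The baseline $P_0$ may change with $n$ and may depend on any nuisance covariates or latent variables that are independent of $y$. We condition on such variables throughout. A known bounded mean of the covariate can be absorbed into $P_0$, so we take the mean to be zero.

## 3 Estimation with Virtual Thinning

### 3.1 Overview

Let $\bar\theta$ be a known upper bound for $|\theta|$, and set

$$K=\lceil\log n\rceil,\quad D=(\log n)^2,\quad \ell=(2\bar\theta+8)L,\quad r_n=e^{-L^2/2}.$$

Fix a smooth $\psi_0:\mathbb R^d\to[0,1]$ with $\psi_0(0)=0$ and $\psi_0(v)=1$ for $|v|\ge1/2$, and put $\psi=\psi_0^{2k}$. Define the truncated integral

$$I_u(h)=\int_{|v-u|<D/2}Qh(v)\,y(v)\,dv.$$

**Algorithm 1.**

*Step 1.* Among the isolated points at distance at least $D$ from the boundary, choose a maximal $D$-separated set $S$, by a rule that depends only on $X$.

*Step 2a.* Compute the pilot $\tilde\theta=|S|^{-1}\sum_{u\in S}I_u(h_u)$, where $h_u(v)=1-\psi(e^{L^2}(v-u))$.

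*Step 2b.* With $\Psi_u$ defined in (6), let $\hat\theta$ be the smallest root of $\sum_{u\in S}\Psi_u(t)=0$ in $[\tilde\theta-r_n,\tilde\theta+r_n]$.

*Return* $\hat\theta$ and the standard error $\hat\sigma$ in (7). If a step is undefined, return $(0,1)$.

### 3.2 Virtual Thinning

For $0<x<1$, define

$$q=\frac{e^{\ell\psi}-1}{e^\ell-1},\qquad m_x=q+x(1-q).$$

The profile $m_x$ equals $x$ at the origin and $1$ outside the ball of radius $1/2$. For a trial value $t$, let $h=t^{-1}\log m_x(\cdot-u)$. When $t=\theta$, adding $h$ to $y$ multiplies $w$ by this profile. For a Poisson process, that is the same as thinning.

Let $\chi$ equal $1$ on $[0,L]$, equal $0$ on $[L+1,\infty)$, and be linear in between. Put $\chi_u(y)=\chi(\sup_{|v-u|\le1}|y(v)|)$ and

$$U_u(x,t)=x^{-1}\chi_u(y-h)\exp\{I_u(h)-\|h\|_Q^2/2\}.\tag{5}$$

Up to a negligible error, the conditional mean of $U_u$ is $x^{\theta/t-1}$ times an unknown function of $x$. At $t=\theta$ that function is analytic near zero.

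### 3.3 Extrapolation

For $j=1,\dots,K$, let

$$x_j=e^{-\ell}j^4,\qquad c_j=\prod_{i\le K,\ i\ne j}\frac{i^4}{i^4-j^4}.$$

By Lagrange interpolation, $\sum_jc_jP(x_j)=\sum_jc_jP(ex_j)=P(0)$ for polynomials $P$ of degree less than $K$. We compare the two extrapolations:

$$\Phi_u(t)=\sum_jc_jU_u(x_j,t),\qquad \Psi_u(t)=\sum_jc_jU_u(ex_j,t)-\Phi_u(t).\tag{6}$$

### 3.4 Estimation of the Standard Error

The standard error has the form used for independent data:

$$\hat\sigma=|\hat\theta|\,\frac{\{\sum_{u\in S}\Psi_u(\hat\theta)^2\}^{1/2}}{|\sum_{u\in S}\Phi_u(\hat\theta)|}.\tag{7}$$

## 4 Theory

### 4.1 Overview and Definitions

We consider arbitrary sequences of pairs $(\theta,P_0)$ as $n\to\infty$.

**Assumption 1 (Covariate and effect).** The covariate is a Matérn field of known law, independent of the baseline. Also $\underline\theta\le|\theta|\le\bar\theta$ for constants $0<\underline\theta<\bar\theta$.

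**Assumption 2 (Local stability).** The baseline has a density with $f(\omega\cup u)\le(\log n)f(\omega)$ for all $u,\omega$.

**Assumption 3 (Enough points).** With probability tending to one, $X$ has at least $n/\log n$ isolated points.

For $\Lambda\ge2$, let $\mathcal P(\Lambda)$ consist of the baselines such that $f(\omega\cup u)\le\Lambda f(\omega)$ always, and $f(\omega\cup u)\ge f(\omega)/\Lambda$ whenever $\omega$ has no point within distance $\Lambda$ of $u$. For suitable $\Lambda$, this class contains hard-core, Strauss and area-interaction processes with any bounded log-trend. It also contains every process whose conditional intensity lies in $[1/\Lambda,\Lambda]$, however long its memory.

**Proposition 1.** *Under Assumption 1, every sequence of baselines in $\mathcal P(\Lambda)$ satisfies Assumptions 2 and 3 for large $n$.*

### 4.2 Minimax Lower Bound

Let $\mathcal P_*\subset\mathcal P(2)$ consist of the baselines for which $1\le\lambda_0\le2$ and $\lambda_0(u,\omega)$ depends on $\omega$ only through the points within distance 1 of $u$.

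**Theorem 4.1 (Lower bound).** *Under Assumption 1, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\underline\theta\le|\theta|\le\bar\theta,\ P_0\in\mathcal P_*}P\big(|T_n-\theta|\ge n^{-1/2}e^{cL^2}\big)\ge\tfrac12,$$

*where the infimum is over all estimators based on $(X,y)$.*

Some restriction on the baseline is needed even for consistency.

**Proposition 2.** *Let $0<\theta<\theta'$. There is a random baseline, independent of $y$, under which (4) with coefficient $\theta'$ gives exactly a Poisson process with intensity $e^{\theta y}$.*

### 4.3 Consistency and Asymptotic Normality

**Theorem 4.2 (Rate).** *Under Assumptions 1–3, there is a constant $C$, not depending on the baseline, such that*

$$P\big(|\hat\theta-\theta|+\hat\sigma\le n^{-1/2}e^{CL^2}\big)\to1.$$

**Theorem 4.3 (Asymptotic Normality).** *Under Assumptions 1–3, $(\hat\theta-\theta)/\hat\sigma\to_dN(0,1)$.*

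Both theorems hold along arbitrary sequences, and hence uniformly over $\mathcal P(\Lambda)$. With Theorem 4.1, they show that under Assumption 1 the minimax rate over $\mathcal P(\Lambda)$ is $n^{-1/2}\exp\{\Theta(L^2)\}$. The rate has the same form over the much smaller class $\mathcal P_*$. Long-range dependence and phase transitions can therefore affect only the constant in the exponent.

The covariate law may also be estimated within a parametric family, which allows linear confounding by observed covariates.

**Corollary 4.4.** *Suppose the observed covariate is $\gamma^\top z+y$, where $z$ is bounded, observed and independent of $y$. Suppose Assumptions 1–3 hold, except that $\gamma$ and the Matérn parameters are unknown, lie in a known compact set, and are estimated with error $O_p(n^{-1/2})$. Plug in these estimates, and retain each point of $S$ independently with probability $e^{-C'L^2}$. If $C'$ is large enough, Theorems 4.2 and 4.3 remain true.*

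## 5 Discussion

For a Gaussian Matérn covariate with a nonzero effect, local stability and enough isolated points suffice for inference at almost the parametric rate. The lower bound is consistent with the root-$n$ results of Lin and Kang [2024]. They specify the first-order intensity, whereas in (1) an unknown interaction distorts it.

We have not matched the constants in the exponent, and we make no claim as $\theta\to0$. The hypothesis $\theta=0$ itself can be tested exactly by resimulating $y$. General links, non-Gaussian covariates and log-Gaussian Cox baselines, which violate Assumption 2, are not covered. The estimator relies on events at unusually low values of $e^{\theta y}$, so its constants are large. It establishes what is attainable, and we have not evaluated it in finite samples.

## Appendix A. Proofs of Theorems 4.2 and 4.3

Constants $c,C$ may depend on $d$, the law of $y$, $\underline\theta$, $\bar\theta$, $\psi$ and any fixed moment order $p$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $U^\circ,\Phi^\circ,\Psi^\circ$ for the statistics with $I^\circ$ in place of $I_u$.

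### A.1 Preliminary Bounds

**Lemma A.1.** *For bounded $w\ge0$ and bounded complex $b$,*

$$\big|Z[w+b]/Z[w]-1\big|\le\exp\Big(\log n\int|b|\Big)-1.\tag{8}$$

*For every measurable $G\ge0$,*

$$\mathbb E\sum_{u\in X}G(y(u+\cdot))\le Cn(\log n)\|G(y)\|_2.\tag{9}$$

*Proof.* Assumption 2 gives $f(\emptyset)>0$, so $Z[w]>0$. Expanding the product and using the Mecke formula [Last and Penrose, 2017],

$$Z[w+b]=\sum_{j\ge0}\frac1{j!}\int_{A^j}\prod_ib(v_i)\int f(\omega\cup\{v_1,\dots,v_j\})\prod_{u\in\omega}w(u)\,\Pi(d\omega)\,dv.$$

The inner integral is at most $(\log n)^jZ[w]$, which gives (8). The same formula bounds the intensity of $X$ given $y$ by $(\log n)e^{\theta y}$. Cauchy–Schwarz then gives (9). ∎

**Lemma A.2.** *Let $H_u$ be the sum of the suprema and Lipschitz constants of $|\Phi_u|,|\Psi_u|$ and $\Phi_u,\Psi_u$, respectively, over $\underline\theta/2\le|t|\le2\bar\theta$. For deterministic $u$, $\|H_u\|_p\le e^{CL^2}$. The $L^p$ norms of $\sup_t|\Phi_u-\Phi_u^\circ|$ and $\sup_t|\Psi_u-\Psi_u^\circ|$ are negligible.*

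*Proof.* The weights decay geometrically:

$$|c_j|=\frac{2(K!)^2}{(K-j)!(K+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le2^{2-j}.\tag{10}$$

For $x\in\{x_j,ex_j\}$, write $\log m_x=F(\ell\psi)-F(\ell)$, where

$$F(s)=\log(e^s+b),\qquad b=\frac{xe^\ell-1}{1-x}\in[0,6j^4].$$

We have $0\le F'\le1$, and $|F^{(r)}(s)|\le C\min(1,be^{-s})$ for $2\le r\le k$. Also $|\partial^a\psi|\le C\psi^{1-|a|/(2k)}$ for $|a|\le k$.

Apply the chain rule to a derivative of $F(\ell\psi)$ of order at most $k$. The term containing $F'$ is $O(\ell)$. A term containing $F^{(r)}$ with $r\ge2$ is at most

$$C\ell^{1/2}\sup_{s\ge0}s^{r-1/2}|F^{(r)}(s)|\le C\ell^{1/2}\log^k(2j).$$

Hence $\|\log m_x\|_{C^k}\le C\{L+\log^{2k}(2j)\}$.

By (2), both $|I_u(h)|$ and $|I^\circ(h)|$ are at most $C\|h\|_{C^k}\int e^{-c|v|}|y(u+v)|dv$. This integral has Gaussian tails. The cutoff is Lipschitz in the supremum norm. So the supremum and Lipschitz constant of $U_u(x,\cdot)$ have $L^p$ norm at most $\exp[C\{L^2+\log^{4k}(2j)\}]$. Summing against (10) proves the first claim. The difference $I^\circ-I_u$ carries an extra factor $e^{-cD}$, which proves the second. ∎

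### A.2 Conditional Means

Enumerate $S=\{u_1,\dots,u_M\}$ using only $X$, and abbreviate the subscript $u_i$ to $i$. Let $B_i$ be the closed unit ball about $u_i$, and let $\mathcal G_i$ be generated by $X$ and the values of $y$ outside $B_i$. In this subsection, $q$ and $m_x$ are centered at $u_i$, and $\sigma(X)\subset\mathcal F\subset\mathcal G_i$.

Let $h$ be smooth and supported within distance $1/2$ of $u_i$. Adding $h$ to $y$ leaves $\mathcal G_i$-measurable variables unchanged. Since $u_i$ is isolated, it multiplies the numerator in (4) by $e^{\theta h(u_i)}$. Applying (3) for each fixed configuration therefore gives

$$\mathbb E\big[e^{I^\circ(h)-\|h\|_Q^2/2}G(y)\mid\mathcal F\big]=e^{\theta h(u_i)}\,\mathbb E\Big[G(y+h)\frac{Z[w]}{Z[we^{\theta h}]}\Bigm|\mathcal F\Big].\tag{11}$$

**Lemma A.3.** *Let $\varpi=\mathbb E[\chi_i(y)Z[w]/Z[wq]\mid\mathcal F]$, so that $\varpi\ge\mathbb E[\chi_i(y)\mid\mathcal F]$. For $|t-\theta|\le2r_n$,*

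$$\begin{aligned}
\mathbb E[\Phi_i^\circ(t)\mid\mathcal F]&=\varpi\{1+o(1)\},\\
\mathbb E[\Psi_i^\circ(t)\mid\mathcal F]&=\varpi\{(\theta/t-1)(1+o(1))+e_n\},\\
\mathbb E[y(u_i)\Psi_i^\circ(\theta)\mid\mathcal F]&=\varpi\{1/\theta+o(1)\}.
\end{aligned}$$

*The errors have deterministic bounds that are uniform in $i,t,\mathcal F$, and $e_n$ is negligible.*

*Proof.* Put $\alpha=\theta/t=1+\epsilon$, so $|\epsilon|\le Cr_n$. By (11),

$$\mathbb E[U_i^\circ(x,t)\mid\mathcal F]=x^\epsilon\,\mathbb E\big[\chi_i(y)Z[w]/Z[wm_x^\alpha]\mid\mathcal F\big].\tag{12}$$

Where $\chi_i(y)>0$, we have $\log n\int_{B_i}w\le a:=C(\log n)^{1+\bar\theta}$. Our choice of $\ell$ gives $xa^2\le C(\log n)^{-2}$ at every node $x$.

Define $R(x)=Z[wq]/Z[wm_x]$. By (8), $R$ is analytic and bounded by $3/2$ on $|x|\le1/(4a)$, and $R(0)=1$. At the nodes, $R=1+O(ax)$, and the Taylor remainder of order $K$ is at most $C(4ax)^K$, which is negligible. By (10),

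$$\sum_jc_jR(x_j)-1\quad\text{and}\quad\sum_jc_jR(ex_j)-1\quad\text{are negligible.}\tag{13}$$

Next write $m_x^\alpha=q+b_1+b_2+b_3$, with $b_1=m_x-q$ and $b_2=q^\alpha-q$. Since $|\alpha s^\epsilon-1|\le C|\epsilon|s^{-1/2}$ on $(0,1]$,

$$|b_1|\le x,\qquad|b_2|\le C|\epsilon|,\qquad|b_3|\le C|\epsilon|\sqrt x.$$

By (8), $\log\{Z[w(q+s_1b_1+s_2b_2)]/Z[wq]\}$ is bounded and analytic for $|s_1|\le c/(ax)$ and $|s_2|\le c/(a|\epsilon|)$. Both radii tend to infinity. Cauchy's estimate bounds its mixed derivative on $[0,1]^2$ by $Ca^2x|\epsilon|$. Adding $b_3$ changes $\log Z$ by at most $Ca|\epsilon|\sqrt x$. Therefore

$$\log Z[wm_x^\alpha]-\log Z[wm_x]-\log Z[wq^\alpha]+\log Z[wq]=O(|\epsilon|/\log n),$$

and so

$$\frac{Z[w]}{Z[wm_x^\alpha]}=\frac{Z[w]}{Z[wq]}\cdot\frac{Z[wq]}{Z[wq^\alpha]}\cdot R(x)\{1+o(|\epsilon|)\}.$$

The middle factor is $1+o(1)$ and does not depend on $x$. At the nodes, $|\log x|\le\ell$, so $x^\epsilon R(x)=R(x)+\epsilon\log x+o(|\epsilon|)$. Insert these expansions in (12). The first two claims follow from (10), (13) and $\sum_jc_j\{\log(ex_j)-\log x_j\}=1$.

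For the third claim, $\epsilon=0$, and (11) contributes the extra factor $y(u_i)+\theta^{-1}\log x$. The cutoff ensures $|y(u_i)|\le L+1$, so (13) removes the first summand. The second gives $\theta^{-1}+o(1)$. ∎

### A.3 The Rate

Let $\mathcal F_i$ be generated by $X$ and the values of $y$ outside $B_{i+1}\cup\dots\cup B_M$. These $\sigma$-fields increase, and $\mathcal F_{i-1}\subset\mathcal G_i$. Because $S$ is $D$-separated, the truncated statistics at $u_i$ are $\mathcal F_i$-measurable. Centering them given $\mathcal F_{i-1}$ produces martingale differences, whatever the baseline.

Isolated points are 1-separated, so $O(Dn^{1-1/d})$ of them lie within $D$ of the boundary, and $O(D^d)$ lie within $D$ of any given point. By Assumption 3 and maximality, $M\ge n(\log n)^{-C}$ with probability tending to one.

*The pilot.* Apply (11) with $G=1$ and $h=sh_{u_i}$, where $s\theta\downarrow0$. Using (8), we obtain

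$$\big|\mathbb E[I^\circ(h_{u_i})\mid\mathcal F_{i-1}]-\theta\big|\le\bar\theta(\log n)\,\mathbb E\Big[\int wh_{u_i}\Bigm|\mathcal F_{i-1}\Big].$$

By (9), the sum of the right sides has mean at most $Cn(\log n)^2e^{-dL^2}$. By (2) and (9), the martingale part of $\sum_iI_i(h_{u_i})$ has variance at most $ne^{CL^2}$, and the truncation error is negligible. Dividing by $M$ gives $\tilde\theta-\theta=o_p(r_n)$.

*The slope.* Let $\varpi_i$ be the weight in Lemma A.3 with $\mathcal F=\mathcal F_{i-1}$, and put $W=\sum_i\varpi_i$. By (9) and the Gaussian tail of $\sup_{|v|\le1}|y(v)|$, the expected number of points with $\chi_u(y)<1$ is at most $Cn(\log n)e^{-cL^2}$. Since $W\ge\sum_i\chi_i(y)+O_p(\sqrt n)$,

$$W\ge M/2\ge n(\log n)^{-C}\tag{14}$$

with probability tending to one. Lemmas A.1–A.3 also give $\mathbb EW\le ne^{CL^2}$.

*The root.* Put $T(t)=\sum_i\Psi_i(t)$ and $N(t)=\sum_i\{\Psi_i(t)-\mathbb E[\Psi_i(t)\mid\mathcal F_{i-1}]\}$. By orthogonality, (9) and Lemma A.2, the second moments of $N(t)$ and of its almost everywhere derivative are at most $ne^{CL^2}$. Integrating the derivative shows that, for deterministic $r\le2r_n$,

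$$\sup_{|t-\theta|\le r}|N(t)-N(\theta)|=O_p(r\sqrt n\,e^{CL^2}).\tag{15}$$

Uniformly over $|t-\theta|\le2r_n$, Lemma A.3 gives

$$T(t)=N(t)+W(\theta/t-1)\{1+o(1)\}+o_p(1).\tag{16}$$

With probability tending to one, the second term dominates at $\tilde\theta\pm r_n$ and has opposite signs there. So $\hat\theta$ exists, and (14)–(16) give $\hat\theta-\theta=O_p(n^{-1/2}e^{CL^2})$.

The same martingale argument gives $\sum_i\Phi_i(\hat\theta)=W\{1+o_p(1)\}$. Also $\sum_i\Psi_i(\hat\theta)^2\le\sum_iH_i^2=O_p(ne^{CL^2})$. Hence $\hat\sigma=O_p(n^{-1/2}e^{CL^2})$. Enlarging $C$ proves Theorem 4.2. ∎

### A.4 The Normal Limit

Write $\Psi_i=\Psi_i(\theta)$, $T=T(\theta)$ and $V^2=\sum_i\Psi_i^2$. The third part of Lemma A.3 and the martingale bound give $\sum_iy(u_i)\Psi_i=W\{1/\theta+o_p(1)\}$. By (9), $\sum_iy(u_i)^2=O_p(n\log n)$. Cauchy–Schwarz and (14) then yield

$$V^2\ge n(\log n)^{-C}\tag{17}$$

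with probability tending to one.

By Lemma A.2 and Theorem 4.2, $\sum_i\Psi_i(\hat\theta)^2-V^2=O_p(\sqrt n\,e^{CL^2})$. Applying (15) with $r=n^{-1/2}e^{CL^2}$ in (16) gives

$$W\frac{\hat\theta-\theta}{\hat\theta}\{1+o(1)\}=T+O_p(e^{CL^2}).$$

It therefore suffices to show that $T/V\to_dN(0,1)$.

Put $s^2=V^2+n^{4/5}$ and $\zeta=T/s$. By (17), $s/V\to_p1$. Let $\varphi$ solve Stein's equation for a smooth bounded Lipschitz test function. Then $\varphi,\varphi',\varphi''$ are bounded [Chen et al., 2011, Lemma 2.4]. Differentiating the equation shows that $z\varphi'(z)$ is bounded as well.

Let $T_i=T-\Psi_i$ and $s_i^2=s^2-\Psi_i^2$. The derivative of $v\mapsto\varphi(T_i/v)/v$ is $O(v^{-2})$, and $s-s_i\le n^{-2/5}\Psi_i^2$. Taylor's formula therefore gives

$$\zeta\varphi(\zeta)=\sum_i\Psi_i\frac{\varphi(T_i/s_i)}{s_i}+\frac{V^2}{s^2}\varphi'(\zeta)+O\Big(n^{-6/5}\sum_i|\Psi_i|^3\Big).$$

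The factor $\varphi(T_i/s_i)/s_i$ is bounded and $\mathcal G_i$-measurable. By Lemma A.2 and Lemma A.3 with $\mathcal F=\mathcal G_i$, the first sum has negligible mean. The last term has mean $O(n^{-1/5}e^{CL^2})$. Thus $\mathbb E[\zeta\varphi(\zeta)-\varphi'(\zeta)]\to0$, which proves Theorem 4.3. ∎

## Appendix B. Proof of Theorem 4.1

We construct two random baselines, with different coefficients, that give nearly the same Poisson process after averaging. Auxiliary notation is local to this appendix. Fix $\theta=\underline\theta$ and $w=e^{\theta y}$.

There is $H\in(0,1)$ such that $r^{-H}\sup_{|v|\le2r}|y(v)-y(0)|$ has Gaussian tails, uniformly in $r\le1$. This follows from Hölder continuity of the paths and Fernique's theorem [Bogachev, 1998]. Let $v_r$ be the volume of a ball of radius $r$, and set

$$r=L^{-4/H},\quad\delta=e^{-L^2},\quad b=8/v_r,\quad b'=e^{L^2},\quad J=\lceil L^2\rceil,\quad N=\lceil\sqrt{\log n}\rceil.$$

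### B.1 Sites

A *site* with profile $a\ge0$ produces no point with probability $1/(1+\int a)$, and otherwise one point with density proportional to $a$. Under (4), its profile becomes $aw$, and independent components of a superposition remain independent.

Consider a Poisson process of rate $\beta$ superposed with independent sites. Its density is proportional to a sum over partial matchings of points to sites. Each unmatched point has weight $\beta$, and each matched point $u$ has weight $a(u)$. Separating the terms according to the match of an added point gives

$$\beta\le\lambda_0(u,\omega)\le\beta+\sum_{\text{sites}}a(u).\tag{18}$$

### B.2 Approximating the Logarithm

Let $b_j=b(1+j/N)$ for $j=1,\dots,N$. For $\operatorname{Re}z>0$, define

$$\Gamma(z)=\log b'-\int_b^{b'}\frac{d\tau}{z+\tau}-\int_0^b\Big\{1-\prod_{j=1}^N\frac{b_j-\tau}{b_j+z}\Big\}\frac{d\tau}{z+\tau}.$$

The last integrand vanishes at infinity and has no pole at $z=-\tau$. Its residue at $-b_i$ is $\prod_{j\ne i}(b_j-\tau)/(b_j-b_i)$. The absolute values of these residues sum to at most $(4N)^{N-1}/(N-1)!\le(4e)^N$. Hence

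$$\Gamma(z)=\log b'+\int\frac{\sigma(d\tau)}{z+\tau}$$

for a signed measure $\sigma$ on $[b,\infty)$ of total variation $n^{o(1)}$.

Direct integration also gives $\Gamma(z)=\log z-\log(1+z/b')+E(z)$, where

$$|E(z)|\le\Big(1+\frac{\operatorname{Re}z}{2b}\Big)^{-N}\log\Big(1+\frac b{\operatorname{Re}z}\Big).\tag{19}$$

Cauchy's estimate on a disc of radius $z/2$ then shows that, for $z>0$,

$$|\Gamma^{(J)}(z)|/J!\le C(\log b+|\log z|)(2/z)^J.\tag{20}$$

### B.3 Reaching Small Scales with Bounded Profiles

Let $g_0$ and $g_1$ be the uniform densities on the centered balls of radii $r$ and $\delta$. Put $g_t=(1-t)g_0+tg_1$ and $W_t=g_t*w$. For $t\le t_*:=(\delta/r)^d$ and $\tau\ge b$, we have $g_t/\tau\le1/4$.

Let $t_i=t_*i/J$ for $i=0,\dots,J$. Let $\gamma_i$ be the Lagrange weights for which $\sum_i\gamma_iP(t_i)=P(1)$ whenever $\deg P\le J$. They satisfy $\sum_i|\gamma_i|\le(2e/t_*)^J=n^{o(1)}$. Define

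$$\Delta(u)=\sum_i\gamma_i\int g_{t_i}(u-v)\Gamma(W_{t_i}(v))\,dv.$$

**Lemma B.1.** *There is $c_1>0$ such that $\|\Delta(u)-\log w(u)\|_4\le e^{-c_1L^2}$ for large $n$.*

*Proof.* Let $O=\theta\sup_{|v-u|\le2r}|y(v)-y(u)|$. For $|v-u|\le r$ and $0\le t\le1$, the ratio $W_t(v)/w(u)$ lies in $[e^{-O},e^O]$. By (20), the Taylor polynomial of $t\mapsto\Gamma(W_t(v))$ of degree $J-1$ at zero has remainder at most $t^J\rho$, where

$$\rho=C(\log b+\theta|y(u)|+O)\{2(e^{2O}-1)\}^J.$$

The product of this polynomial with $g_t(u-v)$ has degree at most $J$ and is extrapolated exactly. Hence

$$\Big|\Delta(u)-\int g_1(u-v)\Gamma(W_1(v))\,dv\Big|\le\{(2e)^J+1\}\rho.$$

Since $Jr^H\le1$, Gaussian moment bounds show that the right side has $L^4$ norm at most $CL(Cr^H\sqrt J)^J\le e^{-L^2}$.

Now let $|v-u|\le\delta$. We have $\|\log W_1(v)-\log w(u)\|_4\le C\delta^H$ and $\|\log(1+W_1(v)/b')\|_4\le C/b'$. If $W_1(v)\ge e^{-L/4}$, then (19) is at most $e^{-L^2}$, because $Ne^{-L/4}/b\ge e^{L/4}L^{-C}$. The opposite event has probability at most $e^{-cL^2}$, because $\log W_1\ge\theta g_1*y$ by Jensen's inequality. On that event, use $|E(z)|\le\log(2b)+|\log z|$ and Hölder's inequality. Adding these errors proves the lemma. ∎

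### B.4 The Two Hypotheses

Let $\pi=\sigma\otimes\sum_i\gamma_i\delta_{t_i}$, with positive and negative parts $\pi_\pm$. Both have mass at most $n^{o(1)}$. Set $\epsilon=n^{-1/2}e^{c_1L^2/2}$.

Under hypothesis $\pm$, draw $(v,\tau,t)$ from a Poisson process of intensity $\epsilon\,dv\,\pi_\pm(d\tau,dt)$, independently of $y$. Here $v$ ranges over the points of $A$ at distance at least 1 from its boundary. Each draw creates a site with profile $g_t(\cdot-v)/\tau$. Use the coefficients and background rates

$$(\theta_+,\beta_+)=(\theta,\,1+\epsilon\log b'),\qquad(\theta_-,\beta_-)=(\theta(1+\epsilon),\,1).$$

Site centers have intensity at most $n^{-1/2+o(1)}$. With probability tending to one, no three lie in a common unit ball. On that event, (18) gives $1\le\lambda_0\le2$. The density also factorizes over the connected components of the union of the supports, which have diameter at most $4r$. Thus both baselines lie in $\mathcal P_*$ with probability tending to one.

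After averaging over the sites, the marking theorem [Last and Penrose, 2017] shows that $X$ given $y$ is Poisson, with intensity $\lambda_\pm$ say. Put

$$\Xi_\pm[w](u)=\iint\frac{g_t(u-v)}{\tau+(g_t*w)(v)}\,dv\,\pi_\pm(d\tau,dt).$$

At distance at least 2 from the boundary,

$$\lambda_+=w\{1+\epsilon\log b'+\epsilon\,\Xi_+[w]\},\qquad\lambda_-=w^{1+\epsilon}\{1+\epsilon\,\Xi_-[w^{1+\epsilon}]\}.$$

By construction, $\Delta=\log b'+\Xi_+[w]-\Xi_-[w]$. Since $\tau\ge1$, we have $\Xi_\pm\le n^{o(1)}$, and $\Xi_-[w^{1+\epsilon}]-\Xi_-[w]$ has $L^p$ norm at most $\epsilon n^{o(1)}$. Lemma B.1 therefore gives

$$\|(\lambda_+-\lambda_-)/w\|_4\le\epsilon e^{-c_1L^2}+\epsilon^2n^{o(1)}.$$

In the boundary strip, this norm is at most $\epsilon n^{o(1)}$. Because $\lambda_+\ge w$,

$$\mathbb E\int_A(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\le Cn\epsilon^2e^{-2c_1L^2}+\epsilon^4n^{1+o(1)}+\epsilon^2n^{1-1/d+o(1)}\to0.$$

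The Hellinger affinity of two Poisson processes is $\exp\{-\frac12\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\}$. So the total variation distance between the two laws of $(X,y)$ tends to zero. Under one hypothesis, any estimator must then err by at least $\theta\epsilon/2$ with probability at least $1/2-o(1)$. This proves Theorem 4.1 with $c=c_1/4$. ∎

## Appendix C. Remaining Proofs

*Proof of Proposition 1.* Assumption 2 is immediate. Pack $A$ with grid cubes $B$ of side $2\Lambda+1$. Given $y$ and the points outside $B$, the probability that $B$ is empty is at least $\exp(-\Lambda\int_Bw)$. The probability that $B$ contains exactly one point, lying in its central unit cube $B'$, is therefore at least

$$\Lambda^{-1}\Big(\int_{B'}w\Big)\exp\Big(-\Lambda\int_Bw\Big).$$

Such a point is isolated. By the ergodic theorem, with probability tending to one, $|y|$ is bounded by a suitable constant on at least half of the cubes. Given $y$, the number of isolated points then dominates a binomial variable with $cn$ trials and a fixed positive success probability. ∎

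*Proof of Proposition 2.* Let $\alpha=\theta/\theta'$. Draw pairs $(v,a)$ from a Poisson process on $A\times(0,\infty)$ with intensity $\pi^{-1}\sin(\pi\alpha)a^{-1-\alpha}\,dv\,da$. The sum of the $a$'s is finite almost surely. Let the baseline occupy each $v$ independently with odds $a$. Under (4) with coefficient $\theta'$, the odds become $aw'(v)$, where $w'=e^{\theta'y}$. After averaging over the pairs, $X$ is Poisson with intensity

$$\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{aw'}{1+aw'}a^{-1-\alpha}\,da=(w')^\alpha=e^{\theta y}.\qquad∎$$

*Proof of Corollary 4.4.* Choose $k$ for the largest admissible $\nu$, and let $\rho_n=e^{-C'L^2}$. Include the retention indicators in every $\sigma$-field. At the true covariate parameters, Appendix A applies with each expected sum over $S$ multiplied by $\rho_n$. In particular, $W$ and $V^2$ are at least $\rho_nn(\log n)^{-C}$ with probability tending to one.

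Bound (2) holds uniformly for $Q$ and its parameter derivatives. So the proof of Lemma A.2 also bounds the Lipschitz constants of the statistics in the covariate parameters, with constants that do not depend on $C'$. Plugging in the estimates therefore changes $T(t)$, $\sum_i\Phi_i(t)$, $\sum_i\Psi_i(t)^2$ and the pilot's numerator by $O_p(\rho_n\sqrt n\,e^{C_0L^2})$, uniformly in $t$. If $C'>2C_0$, this is $o_p(V)$, and it is also $o_p(r_nM)$, $o_p(W)$ and $o_p(V^2)$. The conclusions of Sections A.3 and A.4 follow as before. ∎
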